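# A Function-Value Lower Bound for SAGA with Sampled Negative Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

SSNM, the directly accelerated variant of SAGA, approaches the minimizer of a strongly convex finite sum at the optimal rate. Its guarantee on the objective carries an extra factor $\log\kappa$, which Katyusha and MiG avoid. We prove that this factor is necessary when $\kappa/n$ is polynomial in $n$. For any rule that turns the oracle answers of $c\sqrt{n\kappa}\log\kappa$ iterations into a point, there is a ridge-regularized linear model on which, with high probability, that point fails to reduce the objective gap by more than one percent. This bound is tight, and retuning within the stable range still loses a factor $\sqrt{\log\kappa}$. Without strong convexity, the standard output loses acceleration altogether. We also show that a damped restart accelerates convergence in distance under quadratic growth alone.

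## 1 Introduction

We study the composite problem
$$\min_{x\in\mathbb R^d}F(x)=f(x)+h(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
with convex $L$-smooth components $f_i$ and a $\mu$-strongly convex regularizer $h$. Write $\kappa=L/\mu$, and let $\Delta=F(x_1)-F^\star$ be the gap at the initial point.

Katyusha [2] and MiG [3] reduce the expected gap to $\Delta/4$ with $O(n+\sqrt{n\kappa})$ oracle calls. This is the HOOD property of Allen-Zhu and Hazan [4], on which restarts and log-free reductions rely.

Zhou's SSNM [1] has the same complexity for the distance to the minimizer. Sections 4.2 and 4.3 of [1] report two difficulties. MiG's restart, which needs only $F$ to be strongly convex, does not carry over. HOOD is obtained only under an extra bound $F(x)-F^\star\le\frac{L_F}2\|x-x^\star\|^2$, and it costs a factor $\log(L_F/\mu)$. We ask which of these limitations belong to the algorithm and which to its analysis.

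**Table 1.** Oracle calls needed to reach an expected gap of $\Delta/4$ when $n^{1+a}\le\kappa\le n^{b}$, for fixed $a,b>0$.

| | Upper bound | Lower bound |
|---|---|---|
| Katyusha, MiG | $O(\sqrt{n\kappa})$ | |
| SSNM [1] | $O(\sqrt{n\kappa}\log(L_F/\mu))$ | |
| SSNM, this paper | $O(\sqrt{n\kappa}\log\kappa)$ | $\Omega(\sqrt{n\kappa}\log\kappa)$ for every output rule |

The closely related methods of Lan and Zhou [5, 6] have a similar loss. For example, the function-value bound in [6, Theorem 2.1] has a prefactor $\max\{n,\kappa\}$. For other randomized dual and primal-dual methods, losses in the primal guarantee turned out to be artifacts of the analysis [7, 8]. General oracle lower bounds [5, 9] cannot decide the question, because they also apply to Katyusha. Like the heavy-ball lower bound of [10], ours concerns a specific method. We know of no earlier result that separates SSNM from Katyusha in this way.

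Our contributions are as follows.

- SSNM needs $\Omega(\sqrt{n\kappa}\log\min\{n,\kappa/n\})$ iterations before any output rule can decrease the gap appreciably. No constant tuning with $\eta\tau L\le1$ restores the optimal order (Theorem 1).
- The average of the table matches this bound in the range of Table 1, with no assumption on $L_F$ (Theorem 2).
- A restart at the midpoint of the old and new points is accelerated when $F$ merely has quadratic growth (Theorem 3).
- For convex objectives, the standard output $z$ satisfies $F(\mathbb Ez)-F^\star=O(1/K^2)$, while $\mathbb EF(z)-F^\star$ can be $\Omega(1/K)$ (Theorem 4).

## 2 Preliminaries

**Assumption 1.** Each $f_i$ is convex and $L$-smooth, and $h$ is proper, closed and $\mu$-strongly convex.

SSNM starts with $\phi_i^1=x_1$ for all $i$. At iteration $k$ it draws independent uniform indices $i_k$ and $I_k$. With $J_k^i=\mathbf 1\{I_k=i\}$, it sets
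$$\begin{aligned}
y_i^k&=\tau x_k+(1-\tau)\phi_i^k,\\
x_{k+1}&=\operatorname{prox}_{\eta h}\Big(x_k-\eta\Big[\nabla f_{i_k}(y_{i_k}^k)-\nabla f_{i_k}(\phi_{i_k}^k)+\frac1n\sum_i\nabla f_i(\phi_i^k)\Big]\Big),\\
\phi_i^{k+1}&=\phi_i^k+\tau J_k^i(x_{k+1}-\phi_i^k).
\end{aligned}$$
We use the notation
$$q=\frac\kappa n,\qquad \rho=\frac1{1+\eta\mu},\qquad\theta=n(1-\rho),\qquad\gamma=\max\{\tau,\theta\}.$$
For $q\ge4/3$, the *standard parameters* of [1] are $\eta=(3\mu nL)^{-1/2}$ and $\tau=\theta$. They satisfy $\frac13q^{-1/2}\le\tau\le q^{-1/2}$ and $\eta\tau L\le\frac13$.

An *output rule* is any measurable, possibly randomized, map to a point $\hat x$. It may use $h$, $x_1$, all parameters, and the indices, points, function values and gradients of the first $K$ iterations. It makes no further calls to the $f_i$.

Given a minimizer $x^\star$, define the nonnegative convex functions
$$\tilde f_i=f_i-f_i(x^\star)-\langle\nabla f_i(x^\star),\cdot-x^\star\rangle,\qquad\tilde h=h-h(x^\star)+\langle\nabla f(x^\star),\cdot-x^\star\rangle,$$
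and let $D_k=\frac1n\sum_i(\tilde f_i+\tilde h)(\phi_i^k)$. The proof of [1, Theorem 1] shows that if $\tau\le\frac12$ and $\eta\tau L\le\frac13$, then, given the past,
$$\mathbb E\Big[\frac{n\eta}\tau D_{k+1}+\frac{1+\eta\mu}2\|x_{k+1}-x^\star\|^2\Big]\le\frac{n\eta}\tau\Big(1-\frac\tau n\Big)D_k+\frac12\|x_k-x^\star\|^2.\tag{2}$$
That derivation also applies, with $\mu=0$, to a merely convex $h$.

Finally, let $z_1=x_1$ and $z_{k+1}=(1-\frac\tau n)z_k+\frac\tau nx_{k+1}$. Then
$$\phi_i^{k+1}-z_{k+1}=\Big(1-\frac\tau n\Big)(\phi_i^k-z_k)+\tau\Big(J_k^i-\frac1n\Big)(x_{k+1}-\phi_i^k).\tag{3}$$
The last term is a martingale difference, so $\mathbb E\phi_i^k=\mathbb Ez_k$ for every $i$.

## 3 A Hard Instance for SSNM

Fix $G=2000$, $\sigma_1=1$ and $\sigma_2=-1$. For $x=(\xi,t)\in\mathbb R^2$, put $\ell_i(x)=G+\sigma_i\xi-t$. For $n\ge3$, a *block* is the instance
$$f_i=\frac L4(\ell_i-5)_+^2\ \ (i=1,2),\qquad f_3=\frac\lambda2\xi^2,\qquad h=\frac\mu2\|x\|^2,\qquad x_1=(1,G),$$
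with all other components zero. It satisfies Assumption 1 when $0\le\lambda\le L$. We call $f_1$ and $f_2$ the *hinges*. Whatever the value of $\xi$,
$$t\le G-6\quad\Longrightarrow\quad f_1(x)+f_2(x)\ge L/4.\tag{4}$$

The *free run* is SSNM on this instance with both hinges replaced by zero. In it, $t_k=G\rho^{k-1}\ge0$.

Let $\mathcal E$ be the event that the free run has $\ell_i(y_i^k)\le5$ for $k\le K$ and $\ell_i(\phi_i^k)\le5$ for $k\le K+1$, for both $i=1,2$. On $\mathcal E$, induction shows that every call to a hinge returns zero and that the true run equals the free run.

The construction rests on three ideas.

- *The hinges are tested at different points.* No single point with small $t$ avoids both hinges. Two table entries can, if their $\xi$-coordinates differ in the right direction.
- *Oscillation separates the entries.* The weak quadratic $f_3$ makes $\xi_k$ oscillate. A slight imbalance in the times at which the entries are updated pulls them apart and sustains the oscillation.
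- *One hidden block is enough.* We use many blocks and one large coordinate that holds most of the gap. After a random rotation, an output rule cannot shrink this coordinate without also shrinking $t$ in a block whose hinges it has not seen.

## 4 Theory

We first bound the probability that the hinges stay hidden.

**Lemma 1 (Hidden hinges).** There are absolute constants $\gamma_0>0$ and $C_0\ge1$ such that the following hold.

(a) If $\gamma\le\gamma_0$ and $\lambda=n\mu/\min\{\tau,\theta\}$, then $\mathbb P(\mathcal E)\ge e^{-C_0(1+\gamma K/n)}$.

(b) If $K\ge n$, $\min\{\tau,\theta\}K/n\le1/(2G)$ and $\lambda=0$, then $\mathbb P(\mathcal E)\ge\frac12$.

*Proof.* We begin with (b). Here $x_k=\rho^{k-1}x_1$, so every generated point has $|\xi|\le1$. Let $N$ count the $k\le K$ with $I_k\in\{1,2\}$. At the points that define $\mathcal E$,
$$G-t\le G\min\{\theta K/n,\ \tau(N+1)\}.$$
Markov's inequality gives $N\le4K/n$ with probability at least $\frac12$, and then $\ell_i\le\frac72$.

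For (a), let $\varepsilon$ be a sufficiently small absolute constant and let $\gamma_0=\varepsilon^{10}/16$. The constants in $O(\cdot)$ below are absolute and do not depend on $\varepsilon$.

*Step 1: the dynamics.* Let $\omega=\sqrt\gamma$, $u_k=\tau\xi_k/\omega$ and $H_k=\mathbf 1\{i_k=3\}$. Let $\varphi_k$ be the $\xi$-coordinate of $\phi_3^k$. Since $\rho\eta\lambda=\gamma/\tau$, the free run satisfies
$$u_{k+1}=\rho u_k-\frac\omega n\varphi_k-H_k(\gamma u_k-\tau\omega\varphi_k),\qquad\varphi_{k+1}=\varphi_k+J_k^3(\omega u_{k+1}-\tau\varphi_k).$$
Put $Z_k=u_k+\mathrm i\varphi_k\in\mathbb C$ and $\nu_k=\frac1n+H_k+J_k^1+J_k^2+J_k^3$. Using $\tau\le\gamma$ and $1-\rho\le\gamma/n$, we get $|u_{k+1}-u_k|=O(\omega|Z_k|)$ and
$$Z_{k+1}=e^{\mathrm i\omega/n}\Big[Z_k+\mathrm i\omega\Big(J_k^3-\frac1n\Big)u_k+O(\gamma\nu_k|Z_k|)\Big].\tag{5}$$
For $i=1,2$, let $\chi_k^i=\ell_i(\phi_i^k)-\sigma_i\varphi_k$. Since $t_{k+1}\ge0$,
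$$\chi_{k+1}^i\le(1-\tau J_k^i)\chi_k^i+b_k^i,\qquad b_k^i=\sigma_i(J_k^i-J_k^3)(\omega u_{k+1}-\tau\varphi_k)+\tau GJ_k^i.\tag{6}$$

Call a state *good* if $\frac12\le|Z|\le2$ and $\chi^1,\chi^2\le0$. The initial state is good. Let $W=\lceil\varepsilon^4n/\gamma\rceil$, so that $\varepsilon^4\le\gamma W/n\le2\varepsilon^4$.

**Claim.** From any good state, with probability at least $\frac14e^{-12/\varepsilon^2}$, the next $W$ iterations keep $|Z|\le3$ and $\chi^1,\chi^2\le1$, and end in a good state.

These bounds give $\ell_i(\phi_i^k)\le4$ and $\ell_i(y_i^k)\le4+3\omega+\tau G\le5$. Applying the claim $\lceil K/W\rceil$ times therefore proves (a).

*Step 2: a change of measure.* Number the states of the window by $k=0,\dots,W$. Write $Z_0=re^{\mathrm i\alpha_0}$ and $\alpha_k=\alpha_0+k\omega/n$. Set $s=1$ if $r\le1$ and $s=-1$ otherwise. Define
$$g_3(\alpha)=2s\sin2\alpha,\qquad g_i(\alpha)=-\sigma_i\cos\alpha-s\sin2\alpha\quad(i=1,2),$$
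and $g_i=0$ for $i>3$. Under a new measure $\mathbb Q$, all samples remain independent, $i_k$ remains uniform, and
$$\mathbb Q(I_k=i)=\frac1n+\frac\varepsilon{\omega W}g_i(\alpha_k).$$
These numbers sum to one and lie in $[0,2/n]$. Since $\sum_ig_i^2\le12$,
$$\mathbb E\Big[\Big(\frac{d\mathbb Q}{d\mathbb P}\Big)^2\Big]\le\Big(1+\frac{12n\varepsilon^2}{\gamma W^2}\Big)^W\le e^{12/\varepsilon^2}.$$
By Cauchy–Schwarz, it suffices to show that the event in the claim has $\mathbb Q$-probability at least $\frac12$.

Write $\omega(J_k^i-\frac1n)=m_k^i+\frac\varepsilon Wg_i(\alpha_k)$. Under $\mathbb Q$, the variable $m_k^i$ is centered and has variance at most $2\gamma/n$. Let $\tilde u_k=u_k\mathbf 1\{|Z_k|\le3\}$. The four martingales
$$\sum_{j<k}e^{-\mathrm i\alpha_j}m_j^3\tilde u_j\qquad\text{and}\qquad\sum_{j<k}m_j^i\tilde u_j\quad(i=1,2,3)$$
have second moments at most $36\varepsilon^4$. Also $\mathbb E_{\mathbb Q}[\gamma\sum_{k<W}\nu_k]\le16\varepsilon^4$.

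By the inequalities of Doob and Markov, with $\mathbb Q$-probability at least $\frac12$, all four martingales stay below $24\varepsilon^2$ in modulus and $\gamma\sum_{k<W}\nu_k\le64\varepsilon^4$. We work on this event from now on. We also use the geometric-sum bound
$$\Big|\sum_{j<k}e^{\mathrm il\alpha_j}\Big|\le\frac{\pi n}\omega\le\varepsilon W\qquad(l=1,2,3,4).\tag{7}$$

*Step 3: the amplitude.* Let $Y_k=e^{-\mathrm i\alpha_k}Z_k$. If $|Z_j|\le3$ for all $j<k$, then summing (5) gives
$$Y_k=r+\frac{\mathrm i\varepsilon}W\sum_{j<k}e^{-\mathrm i\alpha_j}g_3(\alpha_j)u_j+O(\varepsilon^2)=r+O(\varepsilon).$$
By induction, $|Z_k|\le3$ and $u_k=r\cos\alpha_k+O(\varepsilon)$ throughout the window. Substituting this back and using (7),
$$\operatorname{Re}Y_W=r+\frac{s\varepsilon r}W\sum_{j<W}\sin^22\alpha_j+O(\varepsilon^2)=r\Big(1+\frac{s\varepsilon}2\Big)+O(\varepsilon^2).$$
Since $\operatorname{Im}Y_W=O(\varepsilon)$, the same estimate holds for $|Z_W|$. By the choice of $s$, we get $|Z_W|\in[\frac12,2]$.

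*Step 4: the separation.* Fix $i\in\{1,2\}$ and let $S_k=\sum_{j<k}b_j^i$. We have $b_j^i=\sigma_i\omega(J_j^i-J_j^3)u_j+O(\gamma\nu_j)$. Hence, by (7),
$$S_k=-\frac{\varepsilon r}W\sum_{j<k}(\cos\alpha_j+3s\sigma_i\sin2\alpha_j)\cos\alpha_j+O(\varepsilon^2)=-\frac{\varepsilon rk}{2W}+O(\varepsilon^2).$$
From (6),
$$(\chi_{k+1}^i-S_{k+1})_+\le(\chi_k^i-S_k)_++\tau J_k^i|S_k|.$$
As $\chi_0^i\le0$, this gives $\chi_k^i\le S_k+O(\varepsilon^5)$. Thus $\chi_k^i\le1$ throughout the window, and $\chi_W^i\le0$. This proves the claim. ∎

We can now state the main result.

**Theorem 1.** There are absolute constants $c,M_0>0$ with the following property. Let $M=\min\{n,\kappa/n\}\ge M_0$, and suppose that one of these cases holds.

(I) (Standard parameters.) $K\le c\sqrt{n\kappa}\,\log M$.

(II) (Any $\eta>0$ and $\tau\in(0,1]$ with $\eta\tau L\le1$.) $K\le c\sqrt{n\kappa\log M}$.

Then for every output rule there is an instance satisfying Assumption 1, with $h=\frac\mu2\|x\|^2$, on which with probability at least $1-M^{-1/40}$,
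$$F(\hat x)-F^\star\ge0.99\,\Delta.$$
On the same event, $\|\hat x-x^\star\|\le0.99\|x_1-x^\star\|$ implies $F(\hat x)-F^\star\ge\frac13(\kappa/n)^{1/4}\Delta$.

So any output that makes progress in distance increases the gap by a polynomial factor. The next theorem shows that case (I) is tight in the range of Table 1.

**Theorem 2.** Under Assumption 1 with the standard parameters, $\bar\phi=\frac1n\sum_i\phi_i^{K+1}$ satisfies
$$\mathbb EF(\bar\phi)-F^\star\le\Big[4+32\sqrt{n\kappa}\Big(1+\frac{\tau K}n\Big)\Big]\rho^K\Delta.$$
In particular, $O(\sqrt{n\kappa}\log(\kappa/\epsilon))$ iterations give an expected gap of at most $\epsilon\Delta$.

### 4.1 Proof of Theorem 1

Different blocks compete for the same samples, so they are not independent. The next lemma handles this.

**Lemma 2.** Take $B$ disjoint triples of indices. Suppose that the event $\mathcal E_b$ has probability $p>0$ and depends only on which member of triple $b$, if any, is selected by each draw. Then $\mathbb P(\text{no }\mathcal E_b\text{ occurs})\le2/(Bp)$.

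*Proof.* Consider one draw and two triples. Let $U$ and $V$ be functions of what the two triples see, shifted so that each vanishes when its triple is missed. Then $UV=0$, so $\operatorname{Cov}(U,V)=-\mathbb EU\,\mathbb EV$. By Cauchy–Schwarz, $(\mathbb EU)^2\le\frac3n\mathbb EU^2$, that is, $(\mathbb EU)^2\le\frac3{n-3}\operatorname{Var}U$. The same holds for $V$. The maximal correlation for one draw is therefore at most $3/(n-3)$.

For a sequence of independent pairs, the maximal correlation between the two sequences equals the largest maximal correlation of a single pair [11]. Hence
$$\operatorname{Var}\sum_b\mathbf 1_{\mathcal E_b}\le Bp\Big(1+\frac{3(B-1)}{n-3}\Big)\le2Bp,$$
and Chebyshev's inequality finishes the proof. ∎

We choose $c\le1$ small first and $M_0$ large afterwards. Terms written $o(1)$ vanish as $M_0\to\infty$. A rule may ignore iterations, so we take $K$ as large as allowed. Then $n\le K\le n\sqrt q\log q$.

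*One block.* In both cases, $\tau\theta\le\tau n\eta\mu\le1/q$. If $\min\{\tau,\theta\}K/n\le1/(2G)$, we use Lemma 1(b). Otherwise
$$1/\min\{\tau,\theta\}<2GK/n\le q^{5/8},$$
so $\gamma=\tau\theta/\min\{\tau,\theta\}\le q^{-3/8}\le\gamma_0$, and we use Lemma 1(a). In this situation $\gamma K/n\le c\log M$ in case (I), and $\gamma K/n\le2G(K/n)^2/q\le2Gc^2\log M$ in case (II).

For small $c$, we therefore always obtain a block with
$$\lambda\le n\mu q^{5/8}\le L,\qquad p=\mathbb P(\mathcal E)\ge e^{-C_0}M^{-1/32}.$$

*The instance.* Let $B=\lfloor M^{1/16}\rfloor$, $R=q^{3/8}$ and $m=B+\lceil MBR^2\rceil$. Write $x=(\xi,t)\in\mathbb R^B\times\mathbb R^m$. Fix $t^\circ\in\mathbb R^m$ with $\|t^\circ\|^2=R^2+BG^2$, and start from $x_1=(\mathbf 1,t^\circ)$.

Choose orthonormal vectors $v_0,\dots,v_B$ with $t^\circ=Rv_0+G\sum_{b\ge1}v_b$. Apply to them a uniformly random orthogonal map that fixes $t^\circ$. For $b=1,\dots,B$, place a block on the coordinates $(\xi_b,\langle v_b,t\rangle)$, using the components $3b-2$, $3b-1$ and $3b$. The remaining components are zero.

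All hinges vanish at $x_1$ and at $(0,G\sum_{b\ge1}v_b)$. Also $B\lambda/n\le\mu q^{11/16}=o(\mu R^2)$. It follows that
$$\frac\mu2\|x^\star\|^2\le F^\star\le\frac\mu2BG^2=o(\mu R^2),\quad\Delta=\frac\mu2R^2(1+o(1)),\quad\|x_1-x^\star\|=R(1+o(1)).\tag{8}$$

The blocks lie in orthogonal planes, and the proximal map is multiplication by $\rho$. So each block evolves exactly as in Section 3. Let $\mathcal E_b$ be the event $\mathcal E$ for block $b$. By Lemma 2, some $\mathcal E_b$ occurs with probability at least $1-2/(Bp)$.

*The output.* Let $\hat t$ be the $t$-part of $\hat x$. Let $\hat t^{\,b}$ be the $t$-part of the output when the hinges of block $b$ are deleted and all random choices are kept. On $\mathcal E_b$ we have $\hat t=\hat t^{\,b}$.

Condition on the samples, on the rule's randomness, and on $v_{b'}$ for $b'\notin\{0,b\}$. This determines both $\hat t^{\,b}$ and $a=Rv_0+Gv_b$. Moreover
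$$v_b=\frac G{\|a\|^2}a+e_b,$$
where $\|e_b\|\le1$ and the direction of $e_b$ is uniform in a subspace of dimension $m-B$. By Chebyshev's inequality,
$$\mathbb P\big(\|\hat t^{\,b}\|\le R,\ |\langle e_b,\hat t^{\,b}\rangle|>1\big)\le\frac{R^2}{m-B}\le\frac1{MB}.$$

We take a union bound over $b$ and note that $\|a\|\ge R$. With probability at least $1-\frac2{Bp}-\frac1M\ge1-M^{-1/40}$, there is then a block $b$ such that
$$\|\hat t\|\le(1-7/G)R\quad\Longrightarrow\quad\langle v_b,\hat t\rangle\le G-6.$$
By averaging, the same probability bound holds for some fixed choice of the vectors $v_b$.

On this event there are two possibilities.

- If $\|\hat t\|\le(1-7/G)R=0.9965R$, then (4) gives $F(\hat x)\ge L/(4n)=\mu q/4$. By (8), the gap is at least $\frac13q^{1/4}\Delta$.
- Otherwise $F(\hat x)\ge\frac\mu2(0.9965R)^2$. By (8), the gap is at least $0.99\Delta$, and $\|\hat x-x^\star\|>0.99\|x_1-x^\star\|$.

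This proves both statements. ∎

For outputs with fixed weights, one block suffices and $n$ need not be large.

**Corollary 1.** Let $n\ge3$, let $\kappa/n$ exceed an absolute constant, and use the standard parameters. Let $\hat x=\sum_{k\le K+1}w_kx_k$ for any fixed real weights. Then either $F(\hat x)-F^\star\ge0.98\Delta$ when $f=0$ and $h=\frac\mu2\|x\|^2$, or there is a two-dimensional instance with
$$\mathbb EF(\hat x)-F^\star=\Omega\Big(\sqrt{\kappa/n}\;e^{-C_0K/\sqrt{n\kappa}}\Big)\Delta.$$

*Proof.* Let $\beta=\sum_kw_k\rho^{k-1}$. When $f=0$ the gap is $\beta^2\Delta$, which settles the case $\beta>0.99$. Otherwise take the block of Lemma 1(a). On $\mathcal E$ the output has $t=\beta G\le G-6$, so $F(\hat x)\ge\mu q/4$. Both $F^\star$ and $\Delta$ are at most $F(x_1)=\frac\mu2(1+G^2+1/\tau)=O(\mu\sqrt q)$. ∎

For fixed $n$, this prefactor has the same order $\sqrt\kappa$ as the one in Theorem 2.

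### 4.2 Proof of Theorem 2

With the standard parameters, (2) and strong convexity give
$$\mathbb E\Big[D_{k+1}+\frac\mu2\|x_{k+1}-x^\star\|^2\Big]\le2\rho^k\Delta.$$
By convexity of the squared norm and independence of $I_k$,
$$\mathbb E\|\phi_i^{k+1}-x^\star\|^2\le\rho\,\mathbb E\|\phi_i^k-x^\star\|^2+\frac\tau n\mathbb E\|x_{k+1}-x^\star\|^2.$$
By induction, the left side is at most $4(1+\tau k/n)\rho^k\Delta/\mu$.

Write $\Lambda=1+\tau K/n$. For $k\le K$ we get $\mathbb E\|x_{k+1}-\phi_i^k\|^2\le16\Lambda\rho^{k-1}\Delta/\mu$. Then (3) and $\rho\ge\frac12$ yield
$$\mathbb E\|\phi_i^{K+1}-z_{K+1}\|^2\le\frac{\tau^2}n\cdot\frac{16\Lambda\Delta}\mu\sum_{k=1}^K\rho^{2(K-k)+k-1}\le\frac{32\tau\Lambda\rho^K\Delta}\mu.$$

A nonnegative $L$-smooth function $g$ satisfies $\|\nabla g\|^2\le2Lg$, and hence $g(x)\le2g(y)+L\|x-y\|^2$. Apply this to each $\tilde f_i$, and apply Jensen's inequality to $\tilde h$:
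$$F(\bar\phi)-F^\star\le2D_{K+1}+\frac Ln\sum_i\|\phi_i^{K+1}-\bar\phi\|^2\le2D_{K+1}+\frac Ln\sum_i\|\phi_i^{K+1}-z_{K+1}\|^2.$$
Taking expectations and using $\kappa\tau\le\sqrt{n\kappa}$ completes the proof. ∎

### 4.3 Weakening the strongly convex assumption

Theorem 1 rules out MiG's restart argument at the optimal period, since that argument needs each stage to decrease the objective. A different restart works.

**Assumption 2.** Each $f_i$ is convex and $L$-smooth, and $h$ is proper, closed and convex. The solution set $X^\star$ is nonempty, and $F(x)-F^\star\ge\frac\mu2\operatorname{dist}(x,X^\star)^2$ for all $x$.

A *stage* starts from a point $w$, sets $x_1=\operatorname{prox}_{h/L}(w-\nabla f(w)/L)$, and resets the table to $x_1$. It then runs $K$ iterations of SSNM with the Nesterov-type schedule
$$A_0=\frac1L,\quad\tau_k=\min\Big\{\frac12,\sqrt{\frac n{6LA_{k-1}}}\Big\},\quad A_k=\frac{A_{k-1}}{1-\tau_k/n},\quad\eta_k=\frac{\tau_kA_k}n.\tag{9}$$
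Its output is $z=z_{K+1}$, defined as in Section 2 with $\tau_k$ in place of $\tau$.

We have $\tau_k=\frac12$ for at most $O(n\log2n)$ iterations. After that, $\sqrt{A_k}$ increases by $\Theta((nL)^{-1/2})$ per iteration. So $A_K=\Theta(K^2/(nL))$ for $K\ge Cn\log2n$, where $C$ is a large absolute constant.

**Theorem 3.** Under Assumption 2, let $A_K\ge4/\mu$ and set $w^+=\frac12(w+z)$. Then
$$\mathbb E\operatorname{dist}(w^+,X^\star)^2\le\tfrac34\operatorname{dist}(w,X^\star)^2.$$
Repeating the stage reduces the expected squared distance by a factor $\epsilon$ in $O((n\log2n+\sqrt{n\kappa})\log(1/\epsilon))$ oracle calls.

*Proof.* Let $x^\star$ be the projection of $w$ onto $X^\star$, and let $r=\|w-x^\star\|$. The proximal gradient step gives $A_0D_1+\frac12\|x_1-x^\star\|^2\le\frac12r^2$. Since $\eta_k\tau_kL\le A_k/(6A_{k-1})\le\frac13$, inequality (2) with $\mu=0$ telescopes to
$$A_k\mathbb ED_{k+1}+\tfrac12\mathbb E\|x_{k+1}-x^\star\|^2\le\tfrac12r^2.$$
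The point $z$ is a fixed convex combination of the $x_k$, and $\mathbb E\phi_i^{K+1}=\mathbb Ez$ by (3). Jensen's inequality therefore gives
$$\mathbb E\|z-x^\star\|^2\le r^2,\qquad F(\mathbb Ez)-F^\star\le\mathbb ED_{K+1}\le\frac{r^2}{2A_K}.\tag{10}$$

By quadratic growth, $\operatorname{dist}(\mathbb Ez,X^\star)\le r/2$. Since $\langle w-x^\star,x'-x^\star\rangle\le0$ for all $x'\in X^\star$, we get $\langle w-x^\star,\mathbb Ez-x^\star\rangle\le r^2/2$. Expanding the square gives $\mathbb E\|w^+-x^\star\|^2\le\frac14(r^2+r^2+r^2)$. ∎

For $\kappa\ge n\log^2 2n$, this is the complexity of [1], obtained without a strongly convex regularizer and without $L_F$. The midpoint is a Krasnoselskii–Mann step. Restarts at convex combinations were used for accelerated coordinate descent by Fercoq and Qu [12].

### 4.4 Non-strongly convex extension

The bounds in (10) use only convexity, and they give $F(\mathbb Ez)-F^\star=O(nLr^2/K^2)$. The expectation cannot be moved outside $F$.

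**Theorem 4.** Let $n\ge2$ and $K\ge Cn\log2n$, for a large absolute constant $C$. There is a one-dimensional convex instance with $L$-smooth components and $|w-x^\star|\le1$ on which the stage (9) has $\mathbb EF(z)-F^\star=\Omega(L/K)$.

*Proof.* Take $w=0$, $h(x)=-x/A_K$ and $f_1(x)=\frac L2(x-\delta)_+^2$, with $\delta$ chosen below. All other components are zero.

First consider the run with $f_1$ deleted. There $x_{k+1}=A_k/A_K$, the entry $\phi_1^k\in[0,1]$ is nondecreasing, and
$$z_{k+1}=\frac{A_0^2+\sum_{j\le k}(A_j-A_{j-1})A_j}{A_kA_K}$$
is deterministic. Each summand lies between $\frac12$ and $\frac23$ times $A_j^2-A_{j-1}^2$. So $\frac12x_{k+1}\le z_{k+1}\le\frac34x_{k+1}$ once $A_k\ge2A_0$. Denote this run's output by $\bar z\in[\frac12,\frac34]$.

Put $\beta_k=\tau_kA_k/A_K$ and $\sigma=\sqrt{n/K}$. By (3),
$$X:=\phi_1^{K+1}-\bar z=\sum_{k\le K}\beta_k\Big(J_k^1-\frac1n\Big)(x_{k+1}-\phi_1^k).$$
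For all $k$, we have $\beta_k\le\sqrt{n/(3LA_K)}=O(\sigma^2)$. For $k\ge K/2$, we have $\beta_k=\Theta(\sigma^2)$ and $\mathbb E(x_{k+1}-\phi_1^k)=x_{k+1}-z_k=\Omega(1)$. Thus $\mathbb EX^2=\Theta(\sigma^2)$.

The martingale has increments $O(\sigma^2)$ and total conditional variance $O(\sigma^2)$. The Burkholder–Rosenthal inequality therefore gives $\mathbb EX^4=O(\sigma^4)$. Hölder's inequality then gives $\mathbb EX_-=\frac12\mathbb E|X|=\Omega(\sigma)$. By Paley–Zygmund, $\mathbb P(X\le-2c_1\sigma)\ge c_1$ for an absolute $c_1>0$.

Set $\delta=\bar z-c_1\sigma>0$. On this event, every query to $f_1$ is at a point no larger than $\phi_1^{K+1}+\max_k\beta_k\le\delta$. The true run then also outputs $\bar z$, and
$$F(\bar z)-F^\star\ge F(\bar z)-F(\delta)=\frac{c_1^2L}{2K}-\frac{c_1\sigma}{A_K}=\Omega(L/K).$$
Finally, $x^\star=\delta+n/(LA_K)\in[0,1]$. ∎

## 5 Some insights about sampling the momentum

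When $n=1$, the table is a single point and $D_k$ is its objective gap. Katyusha and MiG keep this property because all components share one snapshot.

In SSNM the entries agree only in expectation. By (3), they can differ by about $\sqrt\tau$ times the distance from $x_k$ to the table. A small $D_k$ therefore certifies each component at its own point, and by Jensen's inequality it certifies the expected iterate. This is enough for Theorem 3, whose proof uses the mean of $z$ through a linear term. Theorem 1 shows that a single run need not reveal a point that is good for all components at once.

## 6 Conclusions

When $\kappa/n$ is polynomial in $n$, SSNM needs $\Theta(\sqrt{n\kappa}\log\kappa)$ iterations to reduce the objective gap by a constant factor, whatever output rule is used. Of the limitations reported in [1], the logarithm belongs to the algorithm. The constant $L_F$ is unnecessary, and a damped restart removes the need for a strongly convex regularizer.

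Our lower bound does not cover post-processing that makes new oracle calls. We also leave open whether case (II) of Theorem 1 is tight, and whether SSNM without restarts is accelerated under Assumption 2.
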